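# Sharp VC dimension and sample complexity bounds for robust learning with deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is probabilistically robust at an example if it misclassifies at most a prescribed fraction of the perturbations of this example. It is adversarially robust if it misclassifies none of them. The Vapnik–Chervonenkis (VC) dimension of a hypothesis class does not control the VC dimension of either loss. In this article we determine the statistical price of these requirements for artificial neural networks (ANNs) with rectified linear unit (ReLU) activation and unrestricted weights. Consider ANNs with input dimension $d$, width $w\ge d$, depth $L\le w$, and $W$ parameters, where $w$ and $L$ exceed an absolute constant. Our first main result shows that the VC dimension is of exact order $WLd\log(ew/d)$ for three classes: the probabilistically robust losses and the randomly smoothed classifiers, both under uniform noise on an $\ell^1$- or $\ell^\infty$-ball, and the adversarial losses over $\ell^1$-, $\ell^2$-, and $\ell^\infty$-balls. Without robustness the order is $WL\log w$. Our second main result shows that, for probabilistic robustness, no learning rule avoids this price, not even an improper one. It also determines how much of the price is saved by a slack in the tolerated fraction, and this part covers Gaussian noise.

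## 1 Introduction

Classifiers based on artificial neural networks (ANNs) with rectified linear unit (ReLU) activation are often required to remain correct when their input is perturbed. Adversarial robustness asks for correctness under all perturbations in a ball. Probabilistic robustness asks for correctness under all but a fraction $\rho$ of them. The second requirement also underlies randomized smoothing, where one predicts by a majority vote over noisy copies of the input and certifies the prediction if the majority is large; cf., e.g., [5, 21]. It is a basic question *how many additional training examples these requirements cost*.

For adversarial robustness, Cullina et al. [6] introduced the VC dimension of the adversarial loss, computed it for halfspaces, and left the case of ANNs open. Montasser et al. [13] proved that this quantity can be infinite for classes of finite VC dimension, although such classes remain learnable by improper rules. We refer to [2] for finite perturbation sets, to [22] for bounds in terms of weight norms, and to [18] for a dimension-dependent price of robustness in a Gaussian model.

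Probabilistically robust learning was proposed by Robey et al. [17], who give examples in which a positive tolerance $\rho$ restores the sample complexity of ordinary learning. Raman et al. [16] showed that finite VC dimension does not suffice for proper learning in this model. They also showed that it does suffice if the learner competes only with predictors evaluated at a smaller tolerance $\rho-\gamma$, with a sample size polynomial in $1/\gamma$. These results do not say what happens for ANNs.

The ordinary VC dimension of ReLU ANNs is known up to a logarithmic factor; see Bartlett et al. [3]. Existential quantifiers, such as the one in the adversarial loss, can be handled by real algebraic and o-minimal geometry; cf. [9] and the recent articles [8, 11]. The probabilistically robust loss, however, is defined by an integral, and integration does not in general preserve semialgebraic functions. To the best of our knowledge, no polynomial bound was known for this loss for deep ANNs, and matching bounds were not known for the adversarial loss.

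In this article we answer both questions. Theorem 1.1 determines the VC dimensions. Theorem 1.2 determines the sample complexity of probabilistically robust learning among all learning rules.

In both theorems we consider fully-connected ANNs with $d$ inputs, $L$ hidden layers of $w$ ReLU neurons each, and one affine output. The realization function with parameter vector $\theta\in\mathbb R^W$ is denoted by $f_\theta\colon\mathbb R^d\to\mathbb R$, and we write
$$
W=w(d+1)+(L-1)w(w+1)+w+1,\qquad \Lambda=Ld\log(ew/d). \tag{1.1}
$$
The number $e^\Lambda$ is the standard upper bound for the number of linear regions of $f_\theta$.

All balls are closed, are centered at the origin, and have positive radius. For a finite measure $\mu$ on $\mathbb R^d$, a ball $B$, a measurable $f\colon\mathbb R^d\to\mathbb R$, and an example $(x,y)\in\mathbb R^d\times\{-1,1\}$, let
$$
\begin{gathered}
\operatorname{err}_\mu(f;x,y)=\mu(\{z\colon yf(x+z)\le0\}),\\
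\mathcal L_{\mu,\rho}(f;x,y)=\mathbf 1\{\operatorname{err}_\mu(f;x,y)>\rho\},\qquad
\mathcal L_B(f;x,y)=\mathbf 1\{\exists\,z\in B\colon yf(x+z)\le 0\}.
\end{gathered}\tag{1.2}
$$
The smoothed classifier associated with $f$ is $\mathcal S_\mu(f;x)=\mathbf 1\{\operatorname{err}_\mu(f;x,1)<1/2\}$.

**Theorem 1.1.** *There exist absolute constants $c,C>0$ with the following property. Let $d,w,L\in\mathbb N$ satisfy $2\le d\le w$, let $\rho\in[0,1/2]$, let $\mu$ be the uniform distribution on an $\ell^1$- or $\ell^\infty$-ball, let $B$ be an $\ell^1$-, $\ell^2$-, or $\ell^\infty$-ball, and let $V$ be the VC dimension of one of the classes*
$$
\{\mathcal L_{\mu,\rho}(f_\theta;\cdot)\colon\theta\in\mathbb R^W\},\qquad
\{\mathcal S_{\mu}(f_\theta;\cdot)\colon\theta\in\mathbb R^W\},\qquad
\{\mathcal L_{B}(f_\theta;\cdot)\colon\theta\in\mathbb R^W\}.
$$
*Then*

(i) *it holds that $V\le CW(\Lambda+L\log L)$, and*

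(ii) *if $\min\{w,L\}\ge C$, it holds that $V\ge cW\Lambda$.*

Theorem 1.1 follows from Proposition 3.4 and Corollary 4.4 below. The bounds match whenever $\log L\le d\log(ew/d)$, and in particular whenever $L\le w$. In the latter case the ordinary VC dimension has order $WL\log w$; cf. [3, 19]. Robustness thus multiplies it by a factor of order $d\log(ew/d)/\log w$, for every radius and every tolerance.

A large VC dimension rules out uniform convergence, but it does not rule out better learning rules. Theorem 1.2 therefore concerns all rules. For $0\le\gamma<\rho$ let $\mathfrak n$ be the least sample size for which some rule, given i.i.d. examples from an arbitrary distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$, returns a measurable function $\hat f$ which satisfies with probability at least $1-\delta$ that
$$
\mathbb E_{\mathcal D}\big[\mathcal L_{\mu,\rho}(\hat f;x,y)\big]\le\inf_{\theta\in\mathbb R^W}\mathbb E_{\mathcal D}\big[\mathcal L_{\mu,\rho-\gamma}(f_\theta;x,y)\big]+\varepsilon. \tag{1.3}
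$$
The case $\gamma=0$ is the model of [17], and the case $\gamma>0$ is the relaxation of [16]. For $\gamma=0$ we set $\log(\rho/\gamma)=\log(1/\gamma)=\infty$.

**Theorem 1.2.** *There exist absolute constants $c,C>0$ with the following property. Let $2\le d\le w$, $\min\{w,L\}\ge C$, $0\le\gamma<\rho<1/2$, and $\varepsilon,\delta\in(0,1/64)$. Let*
$$
\underline V=W\big(L\log w+\min\{\Lambda,\log(\rho/\gamma)\}\big),\qquad
\overline V=W\big(L\log (wL)+\min\{\Lambda,\log(1/\gamma)\}\big).
$$
*Then*

(i) *if $\mu$ is uniform on an $\ell^\infty$-ball, or if $\gamma=0$ and $\mu$ is uniform on an $\ell^1$-ball, it holds that*
$$
c\,\frac{\underline V+\log(1/\delta)}{\varepsilon^2}\le\mathfrak n\le C\,\frac{\overline V+\log(1/\delta)}{\varepsilon^2}, \tag{1.4}
$$

(ii) *if $\gamma>0$ and $\mu$ is a centered isotropic Gaussian distribution, then (1.4) holds with $\Lambda+\log\log(e/\gamma)$ in place of $\Lambda$ in $\overline V$, and*

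(iii) *the upper bounds are attained by rules which return one of the functions $f_\theta$.*

Theorem 1.2 follows from Propositions 5.1 and 5.2 below. If $L\le w$ and $\gamma\le\rho^2$, the two sides of (1.4) agree up to an absolute constant. Each halving of the slack then costs on the order of $W/\varepsilon^2$ examples, until the total saturates at order $W\Lambda/\varepsilon^2$. In particular, the full price is paid only when the slack is exponentially small. For Gaussian noise the bounds match if, in addition, $\gamma\ge\exp(-e^\Lambda)$.

We do not obtain an upper bound at $\gamma=0$ for Gaussian noise or for uniform noise on a Euclidean ball. For the adversarial loss we determine the VC dimension, but we make no claim about improper rules.

The article proceeds as follows. In Section 2 we prove a counting result for adaptive polynomial queries. In Section 3 we apply it to integrals over the linear regions of an ANN and obtain the upper bounds. In Section 4 we construct ANNs which treat the perturbation as a guess for one of their weights, which yields the lower bounds. In Section 5 we deduce the sample complexity estimates. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

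## 2 Counting results for adaptive polynomial queries

The main result of this section is Proposition 2.3. The usual layer-by-layer count for ANNs, as in [3], pays for the number of inputs once in every layer. In Section 3 the role of the inputs is played by $e^\Lambda$ linear regions per example, so this count would lose a factor $L$. Proposition 2.3 pays for the inputs only once. Its proof adapts the general position technique of Warren [20] and Pollack & Roy [15] to adaptive queries.

### 2.1 Sign patterns of polynomials

We use the following classical bounds; see Goldberg & Jerrum [9, Corollary 2.1] for item (i) and Milnor [12] for item (ii).

**Proposition 2.1.** *Let $W,m,\Delta\in\mathbb N$ and let $P_1,\dots,P_m$ be real polynomials of degree at most $\Delta$ in $W$ variables. Then*

(i) *if $m\ge W$, the vector $(\operatorname{sgn}P_i(\theta))_{i\le m}\in\{-1,0,1\}^m$ takes at most $(8e\Delta m/W)^W$ values, and*

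(ii) *the common zero set of $P_1,\dots,P_m$ has at most $(2\Delta)^W$ connected components.*

### 2.2 Transcripts of query schemes

**Definition 2.2 (Query schemes).** Let $T\in\mathbb N$ and $Q_t,\Delta_t\in\mathbb N$ for $t\le T$. A *scheme* on $\mathbb R^W$ of *format* $(Q_t,\Delta_t)_{t\le T}$ proceeds in $T$ rounds. In round $t$ it selects, as a function of the earlier answers, a list of at most $Q_t$ polynomials of degree at most $\Delta_t$, and it receives their signs at $\theta$. The sequence of answers is its *transcript* at $\theta$. The *cost* of the format is
$$
\kappa=\sum_{t=1}^T\log(8eQ_t\Delta_t).
$$
The scheme *computes* $F\colon\mathbb R^W\to\mathbb R$ *with output degree* $D\in\mathbb N$ if, on each set of parameters sharing a transcript, $F$ is a quotient of two polynomials of degree at most $D$ whose denominator has no zero on that set.

**Proposition 2.3.** *Consider $M\ge W$ schemes on $\mathbb R^W$ with a common format of cost $\kappa$. Then the tuple of their transcripts takes at most $(eM/W)^We^{2\kappa W}$ values.*

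*Proof of Proposition 2.3.* Let $\Theta\subseteq\mathbb R^W$ contain exactly one parameter for each attained tuple. Let $\mathcal P$ be the finite set of all polynomials queried at points of $\Theta$. Choose $\eta>0$ such that $|P(\theta)|>3\eta$ for all $P\in\mathcal P$ and $\theta\in\Theta$ with $P(\theta)\neq0$.

The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ is a Lebesgue null set. We can therefore choose $\alpha_P\in(0,\eta)$ and $\beta_P\in(2\eta,3\eta)$, for $P\in\mathcal P$, such that
$$
\forall\,\xi\in\mathbb R^W\colon\quad\#\{P\in\mathcal P\colon |P(\xi)|\in\{\alpha_P,\beta_P\}\}\le W. \tag{2.1}
$$

For $\theta\in\Theta$ define a closed set $C_\theta\ni\theta$ by imposing, for every $P$ queried at $\theta$, the constraint
$$
P\ge\beta_P,\qquad -\alpha_P\le P\le\alpha_P,\qquad\text{or}\qquad P\le-\beta_P,
$$
according to whether $P(\theta)$ is positive, zero, or negative. For distinct $\theta,\theta'\in\Theta$, some scheme has a first round in which its answers differ. In that round one and the same polynomial receives different signs. Hence the sets $C_\theta$ are pairwise disjoint.

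Choose $\xi\in C_\theta$ at which the largest possible number of these inequalities hold with equality. By (2.1) this gives at most $W$ equations. Let $Z_\theta$ be the connected component of their solution set in $\mathbb R^W$ which contains $\xi$. By maximality, all other inequalities are strict at every point of $Z_\theta\cap C_\theta$. This intersection is thus nonempty, open, and closed in $Z_\theta$, so that $Z_\theta\subseteq C_\theta$. Consequently, the map $\theta\mapsto Z_\theta$ is injective.

Let $Q=\sum_tQ_t$ and $\Delta=\max_t\Delta_t$. The set $Z_\theta$ is specified by the following data.

1. A set of $W$ schemes which together query at $\theta$ all polynomials in the chosen equations. There are at most $\binom MW\le(eM/W)^W$ possibilities.
2. The transcripts of these $W$ schemes at $\theta$. Given the earlier answers, they query at most $WQ_t$ polynomials in round $t$. Item (i) of Proposition 2.1 leaves at most $\prod_t(8eQ_t\Delta_t)^W=e^{\kappa W}$ possibilities.
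3. At most $W$ equations out of the at most $4WQ$ equations $P=\pm\alpha_P$ and $P=\pm\beta_P$ belonging to these transcripts. There are at most $(4eQ)^W$ possibilities.
4. A connected component of their solution set. There are at most $(2\Delta)^W$ possibilities.

Since $8eQ\Delta\le e^\kappa$, multiplying these bounds proves Proposition 2.3. ∎

### 2.3 VC dimension bounds for long sums

**Corollary 2.4.** *Let $\mathcal X$ be a set, let $M,D\in\mathbb N$, and let $\rho\in\mathbb R$. Assume that the functions $F_{\xi,j}\colon\mathbb R^W\to\mathbb R$, for $\xi\in\mathcal X$ and $j\le M$, are computed with output degree $D$ by schemes with a common format of cost $\kappa$. Then the class of sets*
$$
\Big\{\xi\in\mathcal X\colon\sum_{j=1}^MF_{\xi,j}(\theta)>\rho\Big\},\qquad\theta\in\mathbb R^W,
$$
*has VC dimension at most $CW(\kappa+\log(MD))$. The same holds with $<$ in place of $>$.*

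*Proof of Corollary 2.4.* Suppose that $\xi_1,\dots,\xi_n$ are shattered, where $n\ge W$. By Proposition 2.3, the $nM$ associated schemes divide $\mathbb R^W$ into at most $(enM/W)^We^{2\kappa W}$ sets. On each of them, multiplying $\sum_jF_{\xi_i,j}-\rho$ by the squared product of the denominators gives a polynomial of degree at most $2MD$ with the same sign. Item (i) of Proposition 2.1 hence shows that $s=n/W$ satisfies
$$
2^s\le16e^2M^2De^{2\kappa}s^2.
$$
The inequalities $s^2\le5\cdot2^{s/2}$ and $\kappa\ge1$ now prove Corollary 2.4. ∎

## 3 Upper bounds for the VC dimension of robust losses

In this section we write each robust loss in the form required by Corollary 2.4, with one summand for each linear region of the ANN and each piece of the noise.

Eberle et al. [7, Proposition 4.8] proved that integrals of piecewise polynomial functions over parameter-dependent polyhedra are piecewise rational in the parameters; see [10] for the application to the risk of deep ANNs. We need this property with bounds on the degrees and on the number of case distinctions, and the logarithms of these bounds must be essentially linear in $d$. Item (ii) of Lemma 3.3 provides such bounds by integrating over a barycentric subdivision.

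### 3.1 Mathematical framework

**Setting 3.1.** Let $d,w,L\in\mathbb N$ satisfy $2\le d\le w$, let $W$ and $\Lambda$ be given by (1.1), and use the notation in (1.2). Write $[\xi]_+=\max\{\xi,0\}$, applied coordinatewise to vectors. A vector $\theta\in\mathbb R^W$ lists the coefficients of affine maps $\mathcal A_1\colon\mathbb R^d\to\mathbb R^w$, $\mathcal A_2,\dots,\mathcal A_L\colon\mathbb R^w\to\mathbb R^w$, and $\mathcal A_{L+1}\colon\mathbb R^w\to\mathbb R$, and
$$
f_\theta=\mathcal A_{L+1}\circ[\cdot]_+\circ\mathcal A_L\circ\dots\circ[\cdot]_+\circ\mathcal A_1.
$$

The class $\{f_\theta\}$ is invariant under rescaling of the input. From now on all balls therefore have radius $1$, and the Gaussian distribution is the standard one.

### 3.2 Parameter-dependent polyhedra

**Lemma 3.2.** *Let $g_1,\dots,g_m$ be affine functions on $\mathbb R^d$, and let $\mathsf G$ be the $m\times(d+1)$ matrix of their coefficients. Then $\mathsf G$ has at most $\binom{m+d+1}{d+1}$ minors, and the signs of these minors determine the set $\{(\operatorname{sgn}g_i(z))_{i\le m}\colon z\in\mathbb R^d\}$.*

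*Proof of Lemma 3.2.* Place the constant coefficients in the last column, and let $\mathsf H$ be obtained by stacking the identity matrix on top of $\mathsf G$. Up to fixed signs, the maximal minors of $\mathsf H$ are $1$ and the minors of $\mathsf G$. For a matrix $\mathsf H$ of full column rank, the signs of the maximal minors determine the set of sign vectors of $\mathsf Hv$, $v\in\mathbb R^{d+1}$. This is the fact that the chirotope of an oriented matroid determines its covectors; see [4, Chapter 3]. Restricting to $v_{d+1}>0$ proves Lemma 3.2. ∎

**Lemma 3.3.** *Let $m,\Delta\in\mathbb N$ and $q\in\mathbb N_0$. Let $g_1,\dots,g_m$ be affine functions of $z\in\mathbb R^d$ whose coefficients are polynomials in $\theta$ of degree at most $\Delta$. Let $K_\theta\subseteq\mathbb R^d$ be defined by $g_i>0$ for a fixed set of indices and by $g_i\ge0$ for the others. Put*
$$
\nu=\binom{m+d+1}{d+1},\qquad D=4(q+d)d\Delta\nu.
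$$
*Then each of the following functions of $\theta$ is computed with output degree $D$ by a scheme with two rounds, each consisting of at most $(m+1)\nu$ polynomials of degree at most $D$:*

(i) *the function $\mathbf 1\{K_\theta\ne\varnothing\}$,*

(ii) *the function $\int_{K_\theta}\phi(z)\,dz$, if $\phi$ is a polynomial of degree at most $q$ and every $K_\theta$ is bounded, and*

(iii) *the function $\mathbf 1\{\exists\,z\in K_\theta\colon\|z\|_2\le1\}$.*

*Proof of Lemma 3.3.* In the first round we query all minors of the coefficient matrix. Their degrees are at most $(d+1)\Delta$. By Lemma 3.2 the answers tell whether $K_\theta$ is empty, which proves item (i). If it is empty, we return $0$ in items (ii) and (iii). Otherwise its closure is $\overline K=\{g_1\ge0,\dots,g_m\ge0\}$, and $\overline K\setminus K_\theta$ is a null set.

We next prove item (ii). The nonempty faces of $\overline K$ correspond to the attained sign vectors without negative entries, and inclusion of faces corresponds to inclusion of supports. The first round hence determines the face lattice and the dimension of $\overline K$. If the dimension is less than $d$, we return $0$.

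Otherwise the first round identifies, for each vertex, $d$ functions $g_i$ which vanish there and have independent linear parts. By Cramer's rule, the vertex is a polynomial vector divided by a nonvanishing polynomial, both of degree at most $d\Delta$. There are at most $\nu$ vertices. Let $G$ be the product of their denominators, and let $c_F$ be the average of the vertices of a face $F$. Then $G$ and all $Gc_F$ are polynomial of degree at most $d\Delta\nu$.

The simplices $\operatorname{conv}(c_{F_0},\dots,c_{F_d})$, where $\mathcal F=(F_0\subset\dots\subset F_d)$ runs through the complete flags of faces, triangulate $\overline K$. Let $\delta_{\mathcal F}=\det(c_{F_1}-c_{F_0},\dots,c_{F_d}-c_{F_0})$ and let $\Sigma$ be the standard simplex in $\mathbb R^d$. Then
$$
\int_{K_\theta}\phi(z)\,dz=\sum_{\mathcal F}|\delta_{\mathcal F}|\int_\Sigma\phi\Big(c_{F_0}+\sum_{i=1}^d\tau_i(c_{F_i}-c_{F_0})\Big)\,d\tau. \tag{3.1}
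$$

Two of these simplices share a facet exactly when their flags differ in one face. They then lie on opposite sides of that facet, so their determinants have opposite signs. Moreover, any two simplices in a triangulation of a convex polytope are joined by a chain of such neighbors. The sign of one $\delta_{\mathcal F}$ therefore determines all the others. In the second round we obtain it by querying the polynomial $G^{2d}\delta_{\mathcal F}$, whose degree is at most $D$.

Each integral on the right-hand side of (3.1) is a polynomial of degree at most $q$ in the points $c_F$. Hence $G^{q+d}$ times (3.1) is a polynomial in $\theta$ of degree at most $(q+d)d\Delta\nu$ which depends only on the transcript. This proves item (ii).

We finally prove item (iii). The first round identifies the at most $\nu$ index sets $I$, including the empty set, for which the linear parts of $(g_i)_{i\in I}$ are independent. Write these functions as $z\mapsto\mathsf B_Iz+b_I$ and let
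$$
G_I=\det(\mathsf B_I\mathsf B_I^\top)>0,\qquad z_I=-\mathsf B_I^\top(\mathsf B_I\mathsf B_I^\top)^{-1}b_I,
$$
with $G_\varnothing=1$ and $z_\varnothing=0$. In the second round we query all $G_Ig_i(z_I)$ and all $G_I^2(\|z_I\|_2^2-1)$. These are polynomials of degree at most $4d\Delta$.

The unique point of least norm in $\overline K$ is also the point of least norm in the affine hull of its minimal face, so it is one of the $z_I$. If its norm equals $1$, it is the only point of $\overline K$ in the ball. Hence $K_\theta$ meets the ball if and only if some $z_I$ lies in $\overline K$ and has norm less than $1$, or lies in $K_\theta$ and has norm at most $1$. The transcript decides this condition. This proves Lemma 3.3. ∎

### 3.3 VC dimension bounds for ANNs

**Proposition 3.4.** *Assume Setting 3.1 and let $\rho\in\mathbb R$. For a finite measure $\mu$ let $V_\mu$ be the larger of the VC dimensions of the classes $\{\operatorname{err}_\mu(f_\theta;\cdot)>\rho\}$, $\theta\in\mathbb R^W$, and $\{\operatorname{err}_\mu(f_\theta;\cdot)<\rho\}$, $\theta\in\mathbb R^W$. Then*

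(i) *if $\mu$ has the density $\sum_{j=1}^J\phi_j\mathbf 1_{\Omega_j}$, where each $\phi_j$ is a polynomial of degree at most $q$ and each $\Omega_j$ is a polytope defined by at most $2d$ inequalities, it holds that*
$$
V_\mu\le CW\big(\Lambda+L\log L+\log(J(q+1))\big),
$$

(ii) *if $B$ is an $\ell^1$-, $\ell^2$-, or $\ell^\infty$-ball, the class $\{\mathcal L_B(f_\theta;\cdot)\}$ has VC dimension at most $CW(\Lambda+L\log L)$, and*

(iii) *if $\mu$ is an average of $M$ Dirac measures, it holds that $V_\mu\le CW(L\log(wL)+\log M)$.*

*Proof of Proposition 3.4.* Fix an example $(x,y)$. For a pattern $s=(s_1,\dots,s_L)\in(\{0,1\}^w)^L$, replace the ReLU in layer $k$ by coordinatewise multiplication with $s_k$. Let $g^s_1(z),\dots,g^s_{L+1}(z)$ be the resulting preactivations at the input $x+z$. Each $g_k^s$ is affine in $z$, depends only on $s_1,\dots,s_{k-1}$, and has coefficients of degree at most $k$ in $\theta$. The set $\{z\colon yf_\theta(x+z)\le0\}$ is the disjoint union of the polyhedra
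$$
E_s=\big\{z\colon \mathbf 1\{g^s_k(z)>0\}=s_k\text{ for all }k\le L,\ \ yg^s_{L+1}(z)\le0\big\}. \tag{3.2}
$$

We first give the relevant patterns short addresses. For fixed $s_1,\dots,s_{k-1}$, the vector $\mathbf 1\{g_k^s(z)>0\}$ takes at most
$$
M_0=\sum_{i=0}^d\binom wi\le(ew/d)^d
$$
values as $z$ ranges over $\mathbb R^d$. Indeed, after subtracting a small positive constant from all coordinates of $g^s_k$, each value is attained on an open cell of an arrangement of at most $w$ hyperplanes.

For an address $a\in\{1,\dots,M_0\}^L$ consider the following scheme. In round $k$ it has already selected $s_1,\dots,s_{k-1}$, and it queries all minors of the coefficient matrix of $g_k^s$. By Lemma 3.2 it then knows all values of $\mathbf 1\{g_k^s(z)>0\}$. It selects the $a_k$-th of them in lexicographic order as $s_k$. If there are fewer than $a_k$ values, it makes no further queries and returns $0$.

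For every $\theta$, each pattern with $E_s\ne\varnothing$ is selected by exactly one address. There are $M_0^L\le e^\Lambda$ addresses. Each round involves at most $\binom{w+d+1}{d+1}\le(3ew/d)^{2d}$ polynomials of degree at most $(d+1)L$. These $L$ rounds hence cost at most $C(\Lambda+L\log L)$.

For item (i), we append, for each $j\le J$, the scheme from item (ii) of Lemma 3.3 which computes $\int_{E_s\cap\Omega_j}\phi_j$. We may take $m=wL+1+2d$ and $\Delta=L+1$, so that
$$
\log\nu\le2d\log(6ewL/d)\le C\Lambda.
$$
The cost of the two additional rounds and the logarithm of the output degree are thus at most $C(\Lambda+\log(q+1))$. By (3.2), the sum of the outputs over all $(a,j)$ equals $\operatorname{err}_\mu(f_\theta;x,y)$. Corollary 2.4 proves item (i).

For item (ii), note that the $\ell^\infty$-ball is defined by $2d$ inequalities and that the $\ell^1$-ball is a union of $2^d\le e^\Lambda$ simplices. We append the scheme from item (i) of Lemma 3.3 for the intersection of $E_s$ with each of these pieces. For the Euclidean ball we append the scheme from item (iii) of Lemma 3.3 for $E_s$. The loss equals $1$ exactly when the sum of the outputs is positive, so Corollary 2.4 applies again.

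For item (iii), let $z_1,\dots,z_M$ be the atoms. The function $M^{-1}\mathbf 1\{yf_\theta(x+z_j)\le0\}$ is computed by querying the preactivations layer by layer. This takes $L+1$ rounds of at most $w$ polynomials of degree at most $L+1$, at a cost of at most $CL\log(wL)$. A last application of Corollary 2.4 proves Proposition 3.4. ∎

Item (i) of Theorem 1.1 follows from item (i) of Proposition 3.4, with $q=0$ and $J\le2^d$, and from item (ii) of Proposition 3.4.

**Remark 3.5.** Smoothness of the noise cannot replace the structure assumed in item (i). Let $O\subseteq(-\frac14,\frac14)$ be open, and let $\psi\ge0$ be smooth with $\{\psi>0\}=1+O$ and $|\psi'|\le\frac14$. Let $\phi_0$ be a smooth probability density which equals $\frac14$ on $[-\frac32,\frac32]$, and let the first noise coordinate have the density $\phi_0+\psi'$. For the two-neuron ANN $f(x)=1-|x_1-s|$ and $|s-x_1|<\frac12$, we obtain $\operatorname{err}_\mu(f;x,1)=\frac12-\psi(1+s-x_1)$. Hence $\mathcal S_\mu(f;x)=\mathbf 1\{s-x_1\in O\}$. If $O$ contains, for every $n$, disjoint copies of all $2^n$ patterns on a sufficiently fine grid of $n$ points, these classifiers have infinite VC dimension.

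## 4 Lower bounds for the VC dimension of robust losses

The bit extraction technique of [3, 19] reads on the order of $L\log w$ bits from each weight. In this section we let the perturbation guess the weight instead. An ANN can read about $\Lambda$ bits from the $d$ coordinates of the perturbation in parallel, much as in the construction of many linear regions in [14]. A single comparison then verifies the guess. Lemma 4.2 carries this out, and Proposition 4.3 turns it into shattering statements. The use of incompatible pairs of examples follows the notion of robust shattering in [13].

### 4.1 ANNs which verify a guess

**Setting 4.1.** Assume Setting 3.1, let $r>0$, and let $u,h,g,\beta,t\in\mathbb N$ satisfy
$$
g\le d-1,\qquad g2^\beta\le u,\qquad t\le g\beta h.
$$
Put $N=u^2ht$. Fix a decomposition $t=t_1+\dots+t_{g'}$ into integers with $g'\le g$ and $1\le t_k\le\beta h$. For $A\in\{0,\dots,2^t-1\}$ let $S_A$ be the set of all $z\in\mathbb R^d$ such that $z_2,\dots,z_{g'+1}\in[0,r)$ and such that the first $t_k$ binary digits of $z_{k+1}/r$, concatenated over $k\le g'$, form the binary expansion of $A$.

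Note that membership in $S_A$ does not depend on the first coordinate.

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Assume Setting 4.1, let $R>0$, and let $\sigma=(\sigma_0,\dots,\sigma_{N-1})\in\{-1,1\}^N$. Then there exist $A_0,\dots,A_{N-1}\in\{0,\dots,2^t-1\}$ and ReLU ANNs*
$$
(\zeta^\lambda,c^\lambda_{1},c^\lambda_{-1})\colon\mathbb R^d\to\mathbb R\times[0,1]^2,\qquad\lambda\in\mathbb N,
$$
*of width at most $C_0u$ and with at most $C_0h$ hidden layers, such that on every slab $T_n=\{v\colon|v_1-nR|<R/2\}$, $0\le n<N$,*

(i) *it holds for all $v\in T_n$ and all $\lambda$ that $c^\lambda_{-\sigma_n}(v)=0$, and*

(ii) *it holds for almost all $v\in T_n$ and all sufficiently large $\lambda$, depending on $v$, that $\zeta^\lambda(v)=v_1-nR$ and $c^\lambda_{\sigma_n}(v)\ge\mathbf 1_{S_{A_n}}(v)$.*

*If $g=1$, the same statement holds with all sets $S_A$ replaced by $\mathbb R^d$.*

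*Proof of Lemma 4.2.* We first allow threshold neurons $\xi\mapsto\mathbf 1\{\xi\ge0\}$ in addition to ReLU neurons. Two ReLU neurons compute an absolute value or pass a real number to the next layer. We use this to carry the $g'+1$ relevant input coordinates and a bounded number of running sums. Let $v\in T_n$.

*Step 1: decoding $n$.* Write $n=((n_1u+n_2)h+n_3)t+n_4$ with $0\le n_1,n_2<u$, $0\le n_3<h$, and $0\le n_4<t$. For $\xi\in[0,uh)$ the sum
$$
\lfloor\xi\rfloor=\sum_{i=1}^{uh-1}\mathbf 1\{\xi-i\ge0\}
$$
is computed by $h$ layers of width $O(u)$. Observe that $t\le uh$ and $v_1/R+\frac12\in(n,n+1)$. Four successive divisions with remainder therefore yield $n_1,\dots,n_4$, and hence $\zeta=v_1-nR$. The numbers which are rounded are not integers, so no threshold neuron has the argument $0$.

*Step 2: looking up a weight.* Let $A(n_1,n_2,n_3)\in\{0,\dots,2^t-1\}$ be the integer whose binary digit in position $n_4$ equals $(1+\sigma_n)/2$, for every $n_4<t$. Put $A_n=A(n_1,n_2,n_3)$.

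For each $j<h$ we use two layers. The first computes $|n_3-j|$ and, for all $i<u$, the numbers $|n_1-i|$ and $\mathbf 1\{n_2-i+\frac12\ge0\}$. Every function of $n_2$ is a linear combination of these thresholds. The second layer can hence compute
$$
\big[A(i,n_2,j)-2^t|n_1-i|-2^t|n_3-j|\big]_+,\qquad 0\le i<u.
$$
The sum of these values over all $i$ and $j$ is $A_n$.

*Step 3: reading the guess.* For all $k\le g'$ in parallel, we start from $\omega=v_{k+1}/r$ and read $t_k$ digits in at most $h$ stages. In a stage which reads $\beta'\le\beta$ digits, we compute
$$
H_i=\mathbf 1\{2^{\beta'}\omega-i\ge0\}\quad(1\le i<2^{\beta'}),\qquad X=\sum_iH_i,
$$
and we replace $\omega$ by $2^{\beta'}\omega-X$. Since $H_i=\mathbf 1\{X\ge i\}$, each of the $\beta'$ binary digits of $X$ is an affine function of the $H_i$.

A running sum concatenates all digits to an integer $U\in\{0,\dots,2^t-1\}$. This integer is defined for every $v$, and it equals $A$ if $v\in S_A$. Whenever a digit $b$ with position $i$ in $U$ is read, we also compute $[b-|n_4-i|]_+$ in the next layer. The sum $b_*$ of these values is the digit of $U$ in position $n_4$. Each stage needs two layers of width $O(g2^\beta)=O(u)$. The arguments of the threshold neurons vanish for only finitely many values of $v_{k+1}$.

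*Step 4: verifying the guess.* Let
$$
c_1=[b_*-|U-A_n|]_+,\qquad c_{-1}=[1-b_*-|U-A_n|]_+.
$$
Both numbers vanish if $U\ne A_n$. If $U=A_n$, then $b_*=(1+\sigma_n)/2$. Therefore $c_{-\sigma_n}=0$ and $c_{\sigma_n}=\mathbf 1\{U=A_n\}\ge\mathbf 1_{S_{A_n}}(v)$.

*Step 5: removing the thresholds.* Replace each threshold neuron with argument $\xi$ by $[\lambda\xi+1]_+-[\lambda\xi]_+$. In the same layer compute the penalty
$$
[2-\lambda|\xi|]_+=[\lambda\xi+2]_+-2[\lambda\xi]_++[\lambda\xi-2]_+.
$$
Let $\Pi$ be the sum of all penalties, let $\zeta^\lambda,\tilde c_1,\tilde c_{-1}$ be the outputs of the modified network, and put
$$
c^\lambda_{\pm1}=[\min\{\tilde c_{\pm1},1\}-\Pi]_+.
$$
This multiplies the width by a constant and adds two layers.

If $\Pi\ge1$, then $c^\lambda_{\pm1}=0$. If $\Pi<1$, then every replaced neuron has $|\xi|>1/\lambda$, and induction over the layers shows that the modified network agrees with the original one. Item (i) holds in both cases. For almost every $v\in T_n$, no threshold neuron of the original network has the argument $0$. For such $v$ and large $\lambda$, the two networks agree and $\Pi=0$. This gives item (ii).

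Finally, if $g=1$, we may start Step 3 from $\omega=(A_n+\frac12)2^{-t}$ instead. Then $U=A_n$ for all $v\in T_n$, and no threshold argument vanishes. This proves Lemma 4.2. ∎

### 4.2 Shattering properties

**Proposition 4.3.** *Assume Setting 4.1 with $C_0u\le w$ and $C_0h\le L$. Let $\mu$ be the standard Gaussian distribution or the uniform distribution on the unit ball $B$ of $\ell^1$, $\ell^2$, or $\ell^\infty$. For $\rho\in(0,1/2]$ let $a\ge0$ satisfy $\mu(z_1>a)=\rho$, and let*
$$
\eta=\min_A\mu(S_A\cap\{z_1>a\}).
$$
*Then the following statements hold.*

(i) *If $\rho<1/2$ and $0\le\gamma<\eta$, there are points $x_n^y$, for $0\le n<N$ and $y\in\{-1,1\}$, such that*
$$
\mathcal L_{\mu,\rho}(f;x_n^{1},1)+\mathcal L_{\mu,\rho}(f;x_n^{-1},-1)\ge1\quad\text{for all measurable }f\text{ and all }n, \tag{4.1}
$$
$$
\forall\,\sigma\in\{-1,1\}^N\ \exists\,\theta\ \forall\,n\colon\quad\mathcal L_{\mu,\rho-\gamma}(f_\theta;x_n^{\sigma_n},\sigma_n)=0. \tag{4.2}
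$$
*If $g=1$, this holds for every $\gamma\in[0,\rho)$.*

(ii) *If $\rho=1/2$ and $\eta>0$, there are points $x_0,\dots,x_{N-1}$ such that for every $\sigma$ some $\theta$ satisfies $\operatorname{err}_\mu(f_\theta;x_n,\sigma_n)<1/2$ for all $n$.*

(iii) *If $\mu$ is uniform on $B$ and $\min_A\mu(S_A)>0$, the classes $\{\mathcal L_B(f_\theta;\cdot)\}$ and $\{\mathcal L_{\mu,0}(f_\theta;\cdot)\}$ shatter $N$ examples.*

*Proof of Proposition 4.3.* Every affine combination of the outputs in Lemma 4.2 is one of the functions $f_\theta$, since we may add zero weights and layers which pass on their input. Let $e_1$ be the first unit vector.

We first prove item (i). Since $\rho<1/2$, we have $a>0$. Choose $a'\in(0,a)$ so close to $a$ that $\rho'=\mu(z_1>a')$ satisfies $\rho<\rho'<\rho+\eta-\gamma$. Then choose $R$ so large that $\tau=\mu(|z_1|\ge R/2-a)$ satisfies
$$
\rho'-\eta+\tau<\rho-\gamma. \tag{4.3}
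$$
Let $x_n^y=(nR+ya')e_1$.

The density $\phi$ of $\mu$ is even in $z_1$ and nonincreasing in $|z_1|$. At each point, a function $f$ misclassifies at least one of the two labels. Hence
$$
\operatorname{err}_\mu(f;x_n^1,1)+\operatorname{err}_\mu(f;x_n^{-1},-1)\ge\int\min\{\phi(v-x_n^1),\phi(v-x_n^{-1})\}\,dv=2\rho'>2\rho,
$$
which implies (4.1).

Given $\sigma$, let $f^\lambda=\zeta^\lambda+R(c_1^\lambda-c_{-1}^\lambda)$. Fix $n$ and put $y=\sigma_n$. For almost every $z$ with $|z_1|<R/2-a$ and all large $\lambda$, Lemma 4.2 gives
$$
yf^\lambda(x_n^y+z)\ge a'+yz_1+R\,\mathbf 1_{S_{A_n}}(z).
$$
The right-hand side is positive unless $yz_1\le-a'$ and $z\notin S_{A_n}$. Fatou's lemma and the symmetry of $\mu$ in $z_1$ therefore show that
$$
\limsup_{\lambda\to\infty}\operatorname{err}_\mu(f^\lambda;x_n^y,y)\le\tau+\mu(\{z_1\ge a'\}\setminus S_{A_n})\le\tau+\rho'-\eta. \tag{4.4}
$$
Together with (4.3), this gives (4.2) for large $\lambda$. If $g=1$, we may replace all $S_A$ by $\mathbb R^d$, which replaces $\eta$ by $\rho$.

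For item (ii), take $a'=a=0$, choose $R$ with $\tau<\eta$, and let $x_n=nRe_1$. Estimate (4.4) remains valid with $\rho'=1/2$, and it gives the claim.

For item (iii), take $R=3$, the examples $(nRe_1,1)$, and $f^\lambda=1-2c^\lambda_{-1}$. If $\sigma_n=1$, then item (i) of Lemma 4.2 shows that $f^\lambda=1$ on all of $nRe_1+B$, so both losses vanish. If $\sigma_n=-1$ and $\lambda$ is large, then $f^\lambda=-1$ on a subset of $nRe_1+B$ of positive measure, so both losses equal $1$. This proves Proposition 4.3. ∎

**Corollary 4.4.** *Assume Setting 3.1 with $\min\{w,L\}\ge2C_0$. Then*

(i) *each class in Theorem 1.1 has VC dimension at least $cW\Lambda$, and*

(ii) *in each case of Theorem 1.2, properties (4.1) and (4.2) hold with some $N\ge c\underline V$.*

*Proof of Corollary 4.4.* Let
$$
u=\lfloor w/C_0\rfloor,\quad h=\lfloor L/C_0\rfloor,\quad g=\min\{d-1,\lfloor u/2\rfloor\},\quad\beta=\lfloor\log_2(u/g)\rfloor,\quad t_*=g\beta h.
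$$
Then $u^2h\ge cW$, $g\ge cd$, and $2^\beta\ge\max\{2,u/(2d)\}$. Hence $\beta\ge c\log(ew/d)$ and $t_*\ge c\Lambda$.

First let $\mu$ be uniform on a unit ball and take $t=t_*$. For $\rho\in(0,1/2]$ we have $a<1$. For small $r$ the box $(a,a+r)\times[0,r)^{d-1}$ thus lies in the ball, and so $\min_A\mu(S_A)\ge\eta>0$. Proposition 4.3 therefore applies with $\gamma=0$ and $N\ge cW\Lambda$.

For $0<\rho<1/2$, properties (4.1) and (4.2) show that the losses shatter the examples $(x_n^1,1)$. Item (ii) of Proposition 4.3 covers $\rho=1/2$ and the smoothed classifiers. Item (iii) of Proposition 4.3 covers $\rho=0$ and the adversarial losses. This proves item (i). Since $L\log w\le\Lambda$, it also proves item (ii) for $\gamma=0$.

Now let $\gamma>0$, and let $\mu$ be Gaussian or uniform on $[-1,1]^d$. Take $r=1$. The coordinates are independent and have densities of at least $1/5$ on $[0,1)$, so that $\eta\ge\rho\,5^{-g'}2^{-t}\ge\rho\,10^{-t}$. Hence $\eta>\gamma$ for
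$$
t=\min\{t_*,\lceil\log_{10}(\rho/\gamma)\rceil-1\}.
$$
If $t\ge1$, Proposition 4.3 gives $N=u^2ht$.

Alternatively, we may take $g=1$, $\beta=\lfloor\log_2u\rfloor$, and $t'=\beta h\ge\max\{1,cL\log w\}$ digits. This gives $N=u^2ht'$ for every $\gamma<\rho$. The inequality $\max\{t,t'\}\ge(t+1+t')/3$ now proves Corollary 4.4. ∎

## 5 Sample complexity of probabilistically robust learning

In this section we prove Theorem 1.2. We rely on two standard results; see Anthony & Bartlett [1, Theorems 4.9 and 5.2].

- **(A)** For a class of sets of VC dimension at most $V$, where $V\ge1$, an i.i.d. sample of size $C(V+\log(1/\delta))/\varepsilon^2$ estimates the probabilities of all sets in the class to within $\varepsilon$, with probability at least $1-\delta$.
- **(B)** For $\varepsilon,\delta\in(0,1/64)$, agnostic learning of the class of all binary functions on $N$ points, with excess error $\varepsilon$ and confidence $1-\delta$, requires at least $c(N+\log(1/\delta))/\varepsilon^2$ examples.

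The polynomials used in Section 3 are also polynomial in $x$. The losses minimized below are therefore semialgebraic in $(\theta,x)$, and empirical minimizers can be selected measurably.

### 5.1 Upper bounds for the sample complexity

**Proposition 5.1.** *Assume Setting 3.1, let $0\le\gamma<\rho<1/2$, let $\varepsilon,\delta\in(0,1)$, and let $\mu$ be a probability measure. Then a rule with values in $\{f_\theta\}$ achieves (1.3) from $C(V+\log(1/\delta))/\varepsilon^2$ examples in each of the following cases:*

(i) *$\mu$ is uniform on an $\ell^1$- or $\ell^\infty$-ball and $V=W(\Lambda+L\log L)$,*

(ii) *$\gamma>0$, $\mu$ is arbitrary, and $V=W(L\log(wL)+\log(1/\gamma))$,*

(iii) *$\gamma>0$, $\mu$ is the standard Gaussian distribution, and $V=W(\Lambda+L\log L+\log\log(e/\gamma))$.*

*Proof of Proposition 5.1.* Suppose that a finite measure $\tilde\mu$ satisfies
$$
|\operatorname{err}_{\tilde\mu}(f_\theta;x,y)-\operatorname{err}_\mu(f_\theta;x,y)|\le\gamma/2\quad\text{for all }\theta,x,y. \tag{5.1}
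$$
On the class $\{f_\theta\}$ we then have
$$
\mathcal L_{\mu,\rho}\le\mathcal L_{\tilde\mu,\rho-\gamma/2}\le\mathcal L_{\mu,\rho-\gamma}.
$$
If the middle loss class has VC dimension at most $CV$, then (A) shows that its empirical minimizer achieves (1.3). It remains to choose $\tilde\mu$.

In case (i) we take $\tilde\mu=\mu$ and apply item (i) of Proposition 3.4.

In case (ii), note that $z\mapsto yf_\theta(x+z)$ is again a function of the class $\{f_\theta\}$. By item (iii) of Proposition 3.4 with $M=1$, the sets $\{z\colon yf_\theta(x+z)\le0\}$ hence form a class of VC dimension at most $CWL\log(wL)$. By (A), some average $\tilde\mu$ of $M\le CWL\log(wL)/\gamma^2$ Dirac measures satisfies (5.1). Since $\log M\le C(\log(wL)+\log(1/\gamma))$, item (iii) of Proposition 3.4 gives the required bound.

In case (iii), let $b=\sqrt{2\log(8d/\gamma)}$. The Gaussian mass outside $[-b,b]^d$ is at most $2de^{-b^2/2}=\gamma/4$. Let $T=db^2/2$ and $j=\lceil e^2T+\log(4/\gamma)\rceil$. For $0\le\xi\le T$ we have
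$$
\Big|e^{-\xi}-\sum_{i<j}\frac{(-\xi)^i}{i!}\Big|\le\Big(\frac{eT}{j}\Big)^j\le e^{-j}\le\frac\gamma4e^{-\xi}.
$$
Substitute $\xi=\|z\|_2^2/2$ in the Taylor polynomial, multiply by $(2\pi)^{-d/2}$, and restrict to $[-b,b]^d$. The result is a nonnegative density within $L^1$-distance $\gamma/2$ of the Gaussian density, so it defines a measure $\tilde\mu$ satisfying (5.1). Its degree is $q\le Cd\log(8d/\gamma)$, and hence $\log(q+1)\le C\Lambda+\log\log(e/\gamma)$. Item (i) of Proposition 3.4 with $J=1$ proves Proposition 5.1. ∎

Taking the better of cases (i) and (ii), or of cases (ii) and (iii), yields the upper bounds in Theorem 1.2.

### 5.2 Lower bounds for arbitrary learning rules

**Proposition 5.2.** *Under the assumptions of item (i) or item (ii) of Theorem 1.2, it holds that $\mathfrak n\ge c(\underline V+\log(1/\delta))/\varepsilon^2$.*

*Proof of Proposition 5.2.* By Corollary 4.4 there are points $x_n^y$ satisfying (4.1) and (4.2) with $N\ge c\underline V$. Consider any rule which achieves (1.3). Given a sample from a distribution on $\{0,\dots,N-1\}\times\{-1,1\}$, replace each pair $(n,y)$ by $(x_n^y,y)$ and run this rule. Let $\hat f$ be its output. Put $\hat\sigma_n=1$ if $\mathcal L_{\mu,\rho}(\hat f;x_n^1,1)=0$, and put $\hat\sigma_n=-1$ otherwise.

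By (4.1) it holds for all $n$ and $y$ that
$$
\mathbf 1\{\hat\sigma_n\ne y\}\le\mathcal L_{\mu,\rho}(\hat f;x_n^y,y).
$$
By (4.2), for every $\sigma\in\{-1,1\}^N$ there is a parameter $\theta$ such that for all $n$ and $y$,
$$
\mathcal L_{\mu,\rho-\gamma}(f_\theta;x_n^y,y)\le\mathbf 1\{\sigma_n\ne y\}.
$$
Inequality (1.3) therefore implies that, with probability at least $1-\delta$, the classification error of $\hat\sigma$ exceeds that of the best $\sigma$ by at most $\varepsilon$. We have obtained an agnostic learner for all binary functions on $N$ points, and (B) proves Proposition 5.2. ∎
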